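# THE CONSTANT IN THE QUADRATIC CONVERGENCE OF THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

The version of the conjugate gradient method considered here is due to Polyak [1] and to Polak and Ribière [2]. Theorem 3 of [1] concerns a strongly convex function of $N$ variables with a bounded Lipschitz second derivative. It states that, with exact line searches and renewal every $N$ steps, each cycle squares the error up to a constant factor, as one step of Newton's method does. Detailed proofs and extensions followed [3–5]. The factor determines when this estimate begins to guarantee progress, but its true size does not seem to have been found.

The present paper finds it to within a power of $N$. Let $N\ge3$ and let $\kappa\ge2$ be the condition number. Let $\Delta(x)=[2(f(x)-\min f)]^{1/2}$, and let $R$ be the Lipschitz constant of $f''$ in the norm defined by $f''$ at the minimum. We prove that every cycle satisfies

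$$\Delta(x_{(k+1)N})\le CN^9(\kappa-1)^{N-2}R\,\Delta(x_{kN})^2 .$$

We also construct a function and an initial point for which the opposite inequality, with $c$ in place of $CN^9$, holds in infinitely many cycles. Here $C$ and $c>0$ are absolute constants. The upper bound comes from an estimate valid in Hilbert space for cycles of any length $s\ge2$. That estimate also shows that renewal every $N\lceil\sqrt\kappa\,\rceil$ steps makes the factor polynomial in $N$ and $\kappa$.

## 1. The Method and Earlier Results

Throughout, $f$ is a twice continuously differentiable functional on a real Hilbert space $H$, and

$$mI\le f''(x)\le MI,\qquad m>0,\qquad \kappa=M/m\ge2. \tag{1}$$

The last inequality can always be met by increasing $M$. Let $x^*$ be the minimum point, and put $A_*=f''(x^*)$ and $\|v\|_*=(A_*v,v)^{1/2}$. The error $\Delta(x)$ lies between $\sqrt m\,\|x-x^*\|$ and $\sqrt M\,\|x-x^*\|$. Where a Lipschitz condition is needed, we write it in the affine-invariant form familiar from the theory of Newton's method:

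$$|((f''(x)-f''(y))v,v)|\le R\,\|x-y\|_*\|v\|_*^2. \tag{2}$$

An ordinary Lipschitz constant $L$ for $f''$ gives (2) with $R=Lm^{-3/2}$. In finite dimension, therefore, (1) and (2) are just the hypotheses of Theorem 3 of [1].

With $g_k=f'(x_k)$, the method is

$$x_{k+1}=x_k+\alpha_kp_k,\qquad f(x_k+\alpha_kp_k)=\min_{\alpha\ge0}f(x_k+\alpha p_k), \tag{3}$$

$$p_k=-g_k+\beta_kp_{k-1},\qquad \beta_k=\frac{(g_k,\,g_k-g_{k-1})}{\|g_{k-1}\|^2}, \tag{4}$$

except that $\beta_k=0$ at the instants of renewal $k=0,s,2s,\dots$. The $s$ steps between two renewals form a *cycle*. If $x^*$ is reached, the sequence stays there. We write $\Delta_k=\Delta(x_k)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

The following facts are known.

1. The sequence converges to $x^*$ geometrically, however the renewals are placed [1, Theorem 2]. The ratio was improved in [6].

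2. If $f$ is quadratic, the gradients within a cycle are orthogonal and the directions are $A_*$-orthogonal. The vectors $p_0,\dots,p_k$ span the same subspace as $g_0,A_*g_0,\dots,A_*^kg_0$ (see [1, Section 1]).

3. Without a proper start and renewals, convergence may be merely linear even for a quadratic function [7, 8].

4. In $N$-dimensional space $E^N$, under (2) and with $s=N$, we have $\Delta_{(k+1)N}=O(\Delta_{kN}^2)$ [1, 3–5]. The survey [9], citing [10], reports that $O$ can be replaced by $o$. Theorem 3 below shows that (1) and (2) do not suffice for this when $N\ge3$.

The proof in [1] compares the iterates one by one with those for a quadratic function. We do not use such a comparison. Instead we show that the directions satisfy an approximate Lanczos recurrence and estimate the effect of its residuals directly.

## 2. Perturbed Three-term Recurrences

In this section $A$ is a self-adjoint operator with spectrum in $[0,M]$, acting in a Hilbert space with product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $s=n+1\ge2$, let $u_0,\dots,u_n$ be unit vectors, and let $b_1,\dots,b_n>0$. Put $u_{-1}=0$, $b_0=0$ and

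$$\omega_k=\langle u_k,u_{k-1}\rangle,\qquad a_k=\langle Au_k,u_k\rangle-2b_k\omega_k\qquad(0\le k\le n).$$

Define the residuals $v_k$ by

$$Au_k=b_ku_{k-1}+a_ku_k+b_{k+1}u_{k+1}+v_k\qquad(0\le k<n). \tag{5}$$

Let $Q_ky=y-\langle u_k,y\rangle u_k$, $\Pi_k=Q_{k-1}\cdots Q_0$ and $\Pi_0=I$. For a polynomial $P$, write $\|P\|_M=\max_{[0,M]}|P|$.

Such recurrences have been studied extensively in connection with rounding errors [11–14]. The enlarged space and the reflections used below come from Paige [12]. Chen [14] gives a closely related construction and deduces bounds on the spectrum from it. Error bounds in terms of polynomials on an interval may be found in [13].

In those papers the residuals are uniformly of the size of the perturbation. For the method (3), (4) we can only show this for the products $b_kv_k$, and $b_k$ may be tiny. The additional observation we need is that a small $b_k$ also diminishes the vector on which $v_k$ acts.

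**Lemma 1**

*Suppose that the residuals $v_k$, $0\le k<n$, satisfy*

$$v_0=0,\qquad |v_1|\le\varepsilon M,\qquad b_k|v_k|\le\varepsilon M^2\quad(k\ge2), \tag{6}$$

$$|v_k|\le M/(8s^4). \tag{7}$$

*Let $P$ be a real polynomial of degree at most $s$ with $P(0)=1$, and let $\varphi(z)=(1-P(z))/z$. Then*

$$|\Pi_s\varphi(A)u_0|\le Cs^9\varepsilon\, b_1M^{-2}\|P\|_M .$$

*Proof.* Put $\rho=M/s^2$ and $V=\sum_{k<n}|v_k|$, so that $V\le M/(8s^3)$. Denote by $x\circ y$ the operator $\xi\mapsto\langle y,\xi\rangle x+\langle x,\xi\rangle y$. If $|w|^2=2$, then $W=I-\langle w,\cdot\rangle w$ is a reflection. For self-adjoint $X$, multiplying out gives

$$WXW=X-w\circ h\quad\text{whenever}\quad Xw=\gamma w+h,\ \ \langle h,w\rangle=0. \tag{8}$$

*(a) Enlarging the space.* Fix $j$ with $1\le j\le n$. Adjoin orthonormal vectors $e_0,\dots,e_{j-1}$, orthogonal to the original space. Let $T_j$ act on their span as the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{j-1}$ and off-diagonal $b_1,\dots,b_{j-1}$. With $e_{-1}=e_j=0$, put

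$$w_k=e_k-u_k,\qquad B_k=(T_j\oplus A)-b_k\,w_k\circ w_{k-1}\qquad(k\le j).$$

Then $\langle w_k,w_{k-1}\rangle=\omega_k$. For $0\le k<j$ we have $|w_k|^2=2$, and (5) gives

$$B_kw_k=(a_k-b_k\omega_k)w_k+h_k,\qquad h_k=b_{k+1}w_{k+1}-b_kw_{k-1}-v_k .$$

Taking the product of (5) with $u_k$ yields $\langle v_k,u_k\rangle=b_k\omega_k-b_{k+1}\omega_{k+1}$. Hence $\langle h_k,w_k\rangle=0$. If $W_k$ is the reflection defined by $w_k$, (8) gives

$$W_kB_kW_k=B_{k+1}+w_k\circ v_k .$$

Write $U_k=W_{k-1}\cdots W_0$, $U=U_j$ and $B=B_j$. It follows that

$$U(T_j\oplus A)U^*=B+E,\qquad EU=\sum_{k<j}W_{j-1}\cdots W_{k+1}(w_k\circ v_k)U_{k+1}. \tag{9}$$

In particular $\|E\|\le3V$. Moreover,

$$Be_k=T_je_k\ \ (k<j-1),\qquad Be_{j-1}=T_je_{j-1}+b_ju_j,\qquad\langle Bu_j,u_j\rangle=a_j. \tag{10}$$

Thus $T_{j+1}$ is the compression of $B$ to the span of $e_0,\dots,e_{j-1},u_j$. Since $T_1=a_0\in[0,M]$, induction on $j$ using (9) shows that the spectrum of $B$ lies in $[-3jV,M+3jV]$. From now on $j=n$, and this spectrum lies in $[-\rho/2,M+\rho/2]$.

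*(b) The action of $E$.* For $y$ in the original space, put $\gamma_k=\langle u_k,\Pi_ky\rangle$ and $\tau_k=|\Pi_ky|$. Then $\tau_k^2=|\gamma_k|^2+\tau_{k+1}^2$, and by induction

$$U_ky=\sum_{i<k}\gamma_ie_i+\Pi_ky. \tag{11}$$

In particular $Uu_0=e_0$. Since $\langle w_k,U_{k+1}y\rangle=\gamma_k$, we obtain from (9)

$$|EUy|\le\sum_{k<n}|v_k|\,(|\gamma_k|+\sqrt2\,\tau_{k+1})\le2\sum_{k=1}^{n-1}|v_k|\tau_k. \tag{12}$$

*(c) The resolvent.* Complexify the spaces. Let $\Gamma$ be the curve of points at distance $\rho$ from $[0,M]$. For $z\in\Gamma$, take $y=(z-A)^{-1}u_0$ and $\xi=Uy$. By (9),

$$(z-B)\xi=e_0+E\xi. \tag{13}$$

Since $v_0=0$, we have $(z-a_0)y=u_0+b_1(z-A)^{-1}u_1$, whence

$$\tau_1\le\frac{b_1}{\rho\,|z-a_0|}. \tag{14}$$

For $2\le k<n$, let $J$ project onto the orthogonal complement of $e_0,\dots,e_{k-1}$. Then $|J\xi|=\tau_k$, and (10), (13) give

$$(z-JBJ)J\xi=b_k\gamma_{k-1}e_k+JE\xi .$$

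The spectrum of $JBJ$ is at distance at least $\rho/2$ from $z$, and $|\gamma_{k-1}|\le\tau_1$. Hence $\tau_k\le(2/\rho)(b_k\tau_1+|E\xi|)$. Substituting in (12) and using (6),

$$|E\xi|\le\left(2\varepsilon M+\frac{4s\varepsilon M^2}{\rho}\right)\tau_1+\frac{4V}{\rho}|E\xi| .$$

As $4V/\rho\le1/2$, this gives

$$|E\xi|\le12s^3\varepsilon M\tau_1. \tag{15}$$

*(d) Integration.* By (13) and Cauchy's formula,

$$U\varphi(A)u_0=\varphi(B)e_0+\frac1{2\pi i}\oint_\Gamma\varphi(z)(z-B)^{-1}E\xi\,dz .$$

Project this equation onto the original space and then apply $Q_n$. By (11) the left side becomes $\Pi_s\varphi(A)u_0$. Since $\deg\varphi\le n$, (10) shows that $\varphi(B)e_0$ lies in the span of $e_0,\dots,e_{n-1},u_n$, so this term disappears.

The curve $\Gamma$ lies within the ellipse with foci $0,M$ and semi-major axis $(M/2)\cosh(2/s)$. Bernstein's inequality for the growth of polynomials gives $|P(z)|\le e^2\|P\|_M$ there. As $\|P\|_M\ge1$, we have $|\varphi(z)|\le C\|P\|_M/|z|$ on $\Gamma$. Also $\oint_\Gamma|z-a|^{-2}|dz|\le4\pi/\rho$ for every $a\in[0,M]$. From (14), (15) and the Cauchy–Schwarz inequality,

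$$|\Pi_s\varphi(A)u_0|\le\frac{Cs^3\varepsilon Mb_1\|P\|_M}{\rho^2}\oint_\Gamma\frac{|dz|}{|z||z-a_0|}\le\frac{Cs^3\varepsilon Mb_1\|P\|_M}{\rho^3}.$$

This is the required bound. ∎

## 3. Convergence Rate for Non-quadratic Functionals

Consider one cycle $x_0,\dots,x_s$ of the method, with $s=n+1\ge2$ and $g_0,\dots,g_n\ne0$. It stays in the convex set $S=\{x:f(x)\le f(x_0)\}$. Put

$$A_k=\int_0^1f''(x_k+t(x_{k+1}-x_k))\,dt,\qquad\text{so that}\qquad g_{k+1}-g_k=\alpha_kA_kp_k .$$

We first record some standard identities.

**Lemma 2**

*For $0\le k\le n$ we have $(g_{k+1},p_k)=0$ and $-(g_k,p_k)=\|g_k\|^2=\alpha_k(A_kp_k,p_k)$. For $1\le k\le n$ we have $(A_{k-1}p_{k-1},p_k)=0$.*

*Proof.* The first equality expresses (3), and the next two follow from it and (4). They give $(p_{k-1},g_k-g_{k-1})=\|g_{k-1}\|^2$. Then (4) gives $(p_k,g_k-g_{k-1})=0$. ∎

We measure the departure of $f$ from a quadratic functional by a number $\delta\ge0$ such that

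$$f''(x)\le(1+\delta)f''(y)\qquad\text{for all }x,y\in S. \tag{16}$$

Take $A=A_0$, and let $\langle v,w\rangle=(Av,w)$ and $|v|=\langle v,v\rangle^{1/2}$. The operator $A$ is self-adjoint for this product as well, and a polynomial in $A$ has the same operator norm for both products. By (16), $-\delta A\le A_k-A\le\delta A$, so

$$|((A_k-A)v,w)|\le\delta|v||w|,\qquad |(A_k-A)v|\le\delta M|v|. \tag{17}$$

We apply the notation of Section 2 with

$$u_k=(-1)^k\frac{p_k}{|p_k|},\qquad b_k=\frac{|p_k|}{\alpha_{k-1}|p_{k-1}|}=\frac{|p_k|}{|x_k-x_{k-1}|}.$$

**Lemma 3**

*If $\delta\le1/2$, then (6) holds with $\varepsilon=C\delta$.*

*Proof.* By Lemma 2 and (17), $|\omega_k|\le\delta$ and $\omega_1=0$. Substituting $g_i=-p_i+\beta_ip_{i-1}$ in $g_{k+1}-g_k=\alpha_kA_kp_k$ gives, for $k<n$,

$$A_ku_k=b_k'u_{k-1}+a_k'u_k+b_{k+1}u_{k+1},\qquad a_k'=\frac{1+\beta_{k+1}}{\alpha_k},\quad b_k'=\frac{\beta_k|p_{k-1}|}{\alpha_k|p_k|}, \tag{18}$$

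with $b_0'=0$. For $k=0$, the equalities $A_0=A$ and $\omega_1=0$ imply $a_0'=a_0$ and $v_0=0$.

We next bound the coefficients. The vectors $p_k$ and $p_{k-1}$ are $A_{k-1}$-orthogonal, so that

$$|p_k|^2+\beta_k^2|p_{k-1}|^2\le(1+\delta)(A_{k-1}g_k,g_k)\le(1+\delta)M\|g_k\|^2\qquad(k\ge1). \tag{19}$$

Put $\theta_k=(A_ku_k,u_k)$. Then $|\theta_k-1|\le\delta$ and $\|g_k\|^2=\alpha_k\theta_k|p_k|^2$. Hence (19) gives $1/\alpha_k\le CM$ and $|b_k'|\le CM$ for $k\ge1$. Applying $Q_k$ to (18) gives

$$b_{k+1}(1-\omega_{k+1}^2)^{1/2}\le|A_ku_k|+|b_k'|,$$

so $b_1,\dots,b_n\le CM$. Taking the product of (18) with $u_k$ and using (17), we now find $|a_k'-a_k|\le C\delta M$. Comparison of (5) with (18) yields

$$|v_k|\le|b_k'-b_k|+C\delta M. \tag{20}$$

It remains to estimate $b_k'-b_k$. Since $b_kb_k'=\beta_k/(\alpha_k\alpha_{k-1})$, formula (4) gives

$$b_k(b_k'-b_k)=b_k^2\left(\frac{\theta_k}{\theta_{k-1}}-1\right)-\frac{(g_k,g_{k-1})}{\alpha_k\alpha_{k-1}\|g_{k-1}\|^2}. \tag{21}$$

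For $k=1$ the last term vanishes, so $|b_1'-b_1|\le C\delta M$. For $k\ge2$, Lemma 2 gives

$$(g_k,g_{k-1})=\beta_{k-1}(g_k,p_{k-2})=\beta_{k-1}\alpha_{k-1}((A_{k-1}-A_{k-2})p_{k-1},p_{k-2}).$$

By (17) and (19), the modulus of the last term of (21) is therefore at most

$$\frac{2\delta\,|\beta_{k-1}|\,|p_{k-1}|\,|p_{k-2}|}{\alpha_k\|g_{k-1}\|^2}\le C\delta M^2 .$$

Thus $b_k|b_k'-b_k|\le C\delta M^2$, and (20) completes the proof. ∎

For a quadratic functional, $\Delta_s\le\|P(A)\|\Delta_0$ for every polynomial of degree at most $s$ with $P(0)=1$. The next theorem bounds the loss in this property caused by non-quadraticity. The dimension does not enter.

**Theorem 1**

*Let (1) and (16) hold, and let $x_0,\dots,x_s$ be a cycle of the method (3), (4) with $s\ge2$ and $x_0\ne x^*$. Put $\nu=M^{-2}\inf_{a\in\mathbb R}\|A(A-aI)\|\le1$. Then, for every real polynomial $P$ of degree at most $s$ with $P(0)=1$,*

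$$\Delta_s\le\Big[\|P(A)\|+C\delta\big(\kappa s^4+s^9\nu\|P\|_M\big)\Big]\Delta_0, \tag{22}$$

$$\Delta_s\le\Big[\|P(A_*)\|+C\delta\big(\kappa s^4+s^9\|P\|_M\big)\Big]\Delta_0. \tag{23}$$

*Proof.* We begin with (22). We may suppose that $g_0,\dots,g_n\ne0$, since otherwise $\Delta_s=0$. As $\Delta_s\le\Delta_0$, we may also suppose that $\|P(A)\|\le1$ and that $\delta s^4$ is below any chosen absolute constant. Then Lemma 3 applies, and (7) holds for $k\le1$.

Put $q_k=A^{-1}g_k$. On $S$ we have $(1+\delta)^{-1}A\le f''\le(1+\delta)A$, and Taylor's formula gives

$$\Delta_k\le(1+\delta)^{1/2}|q_k|,\qquad|q_0|\le(1+\delta)^{3/2}\Delta_0,\qquad|x_{k+1}-x_k|\le(1+\delta)^{1/2}\Delta_0. \tag{24}$$

For the last inequality, expand $f$ at $x_{k+1}$ and use $(g_{k+1},p_k)=0$.

Suppose first that (7) fails for some $k\ge2$. Then $b_k\le Cs^4\delta M$ by (6). Since $\|g_k\|\le\|p_k\|$ by Lemma 2,

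$$\Delta_s\le\Delta_k\le\frac{\|g_k\|}{\sqrt m}\le\frac{|p_k|}{m}=\frac{b_k|x_k-x_{k-1}|}{m}\le C\kappa s^4\delta\Delta_0,$$

and (22) follows.

Suppose now that (7) holds for all $k<n$. By Lemma 2, $Q_kq_{k+1}=q_{k+1}$. Consequently

$$q_{k+1}=Q_kq_k+Q_kA^{-1}(A_k-A)(x_{k+1}-x_k).$$

By (17) and (24), the last term has norm at most $C\delta\Delta_0$. Hence $|q_s-\Pi_sq_0|\le Cs\delta\Delta_0$.

Since $Aq_0=-|p_0|u_0$, we have $q_0=P(A)q_0-|p_0|\varphi(A)u_0$. Further, $a=a_0$ minimizes $|(A-aI)u_0|$, so

$$b_1|p_0|=\min_a|(A-aI)Aq_0|\le\nu M^2|q_0| .$$

Lemma 1 now gives

$$|q_s|\le\big(\|P(A)\|+Cs^9\delta\nu\|P\|_M\big)|q_0|+Cs\delta\Delta_0 .$$

Together with (24) and $\|P(A)\|\le1$, this proves (22).

Finally, $\|A-A_*\|\le\delta M$, so every point of the spectrum of $A$ is within $\delta M$ of the spectrum of $A_*$. Markov's inequality $\|P'\|_M\le2s^2\|P\|_M/M$ gives $\|P(A)\|\le\|P(A_*)\|+2s^2\delta\|P\|_M$, and (23) follows. ∎

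We now turn to the finite-dimensional case. No closeness of $x_0$ to $x^*$ and no separation of the eigenvalues is required.

**Theorem 2**

*Let $H=E^N$, $N\ge3$, and let (1) and (2) hold. Then, in the method (3), (4) with renewal every $N$ steps, for all $x_0$ and all $k\ge0$,*

$$\Delta_{(k+1)N}\le K\Delta_{kN}^2,\qquad K=CN^9(\kappa-1)^{N-2}R. \tag{25}$$

*Proof.* It is enough to take $k=0$ and $x_0\ne x^*$. If $R\Delta_0>1/8$, the assertion follows from $\Delta_N\le\Delta_0$. Let $R\Delta_0\le1/8$. For $t=\|x-x^*\|_*$, condition (2) gives $\Delta(x)^2\ge t^2(1-Rt/3)$, which exceeds $\Delta_0^2$ when $t=2\Delta_0$. The convex set $S$ therefore lies in the ball $\|x-x^*\|_*\le2\Delta_0$. In this ball

$$(1-2R\Delta_0)A_*\le f''(x)\le(1+2R\Delta_0)A_*,$$

so that (16) holds with $\delta=6R\Delta_0$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$, and take $P(t)=\prod_i(1-t/\lambda_i)$. Then $P(A)=0$. The choice $a=\lambda_1$ shows that $\nu\le\lambda_1\lambda_2/M^2$. On $[0,M]$ the modulus of the $i$-th factor of $P$ is at most $\max(1,M/\lambda_i-1)$, which exceeds neither $M/\lambda_i$ nor $\kappa-1$. Using the first bound for $i=1,2$ and the second for the other factors, we get

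$$\nu\|P\|_M\le(\kappa-1)^{N-2}.$$

Since also $\kappa\le2(\kappa-1)^{N-2}$, (25) follows from (22). ∎

Iterating (25) gives $K\Delta_{kN}\le(K\Delta_{jN})^{2^{k-j}}$ for $k\ge j$. By Fact 1 of Section 1, $K\Delta_{jN}<1$ for some $j$, so Theorem 3 of [1] is recovered with an explicit constant. Condition (2) has been used only with $y=x^*$.

## 4. Sharpness of the Estimate

We show that the factor $(\kappa-1)^{N-2}$ really occurs, and that it persists arbitrarily near the minimum. The mechanism is the growth of a perturbation along an eigenvector with a large eigenvalue, which is well known for rounding errors [15]. Here the perturbation has to be produced by the function itself, and repeatedly along one trajectory.

In this section $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ has distinct positive entries, and again $\langle v,w\rangle=(Av,w)$. The operator $Q_k$ projects, orthogonally for this product, onto the complement of $p_k$. Call a point $x$ *regular* if all its coordinates $x^{(j)}$ are non-zero. By Fact 2, the cycle for $\frac12(Ax,x)$ from a regular point $x_0=x$ satisfies

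$$|x_0|>|x_1|>\dots>|x_{N-1}|>0=|x_N| .$$

A *disturbed cycle* is defined by $x_{k+1}=Q_kx_k$ and (4), where $g_k=Ax_k$ except for one or both of the following changes:

I. $g_1=(1+t)Ax_1$.

II. $g_{N-1}=Ax_{N-1}+r$, where $(r,p_{N-2})=0$.

Both preserve the relations $(g_{k+1},p_k)=0$. Near an undisturbed cycle, the points depend smoothly on $x$ and on the disturbances. We shall use a simple rule of differentiation. If $x_k$ and $p_k\ne0$ depend on a parameter, and $x_k=-\alpha_kp_k$ at the value considered, then at that value

$$\dot x_{k+1}=Q_k(\dot x_k+\alpha_k\dot p_k). \tag{26}$$

Denote by $\xi(x)$ the derivative $\partial x_N/\partial t$ at $t=0$ under disturbance I.

**Lemma 4**

*Given $N\ge3$ and $\kappa\ge2$, there are distinct $\lambda_1,\dots,\lambda_N\in(1,\kappa)$ and a regular point $x$ such that, in the undisturbed cycle from $x$,*

$$\tfrac18|x|<|x_1|<\tfrac12|x|,\qquad|x_2|<\tfrac12|x_1|,\qquad|\xi(x)|>\tfrac1{200}(\kappa-1)^{N-2}|x|. \tag{27}$$

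*Proof.* We add coordinates one at a time. Let $\xi_j$ denote $\partial x_j/\partial t$ at $t=0$ in the $j$-dimensional problem.

For $j=2$ take $\lambda_1=\kappa$, $\lambda_2=(\kappa+1)/2$ and $Ax=(1,1)$. Then

$$Ax_1=\theta(-1,1),\qquad|x_1|=\theta|x|,\qquad\theta=\frac{\kappa-1}{3\kappa+1}\in\left[\tfrac17,\tfrac13\right).$$

Under disturbance I, $p_1=(1+t)(-Ax_1+(1+t)\theta^2p_0)$. By (26), $\xi_2=\alpha_1\theta^2p_0$. Since $\alpha_1\ge1/\kappa$ and $|x|^2\le3/\kappa$, the component of $\xi_2$ along the first axis has norm at least $\theta^2/\sqrt\kappa\ge|x|/85$.

Now append to a $j$-dimensional problem a new eigenvalue $\lambda_{j+1}$, and give the initial point the new coordinate $w_{j+1}=w$. The vectors $x_j$ and $p_j$ are smooth in $(w,t)$ near $(0,0)$. At $(0,0)$ we have

$$g_j=0,\qquad\dot g_j=A\xi_j,\qquad g_{j-1}=-\alpha_{j-1}Ap_{j-1},\qquad\|g_{j-1}\|^2=\alpha_{j-1}|p_{j-1}|^2,$$

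where the dot means $\partial/\partial t$. Hence, at this point,

$$\dot\beta_j=\frac{\langle A\xi_j,p_{j-1}\rangle}{|p_{j-1}|^2},\qquad\dot p_j=-Q_{j-1}A\xi_j .$$

For $t=0$, the first $j$ coordinates of $x_j$ are even in $w$ and vanish at $w=0$, so they are $O(w^2)$. The last coordinate is $w\prod_{i\le j}(1-\lambda_{j+1}/\lambda_i)+o(w)$, and the product is non-zero. For $w\ne0$ we also have $x_j=-\alpha_jp_j$, with $\alpha_j=(Ax_j,x_j)/\|Ax_j\|^2$. Thus, as $w\to0$, $\alpha_j\to1/\lambda_{j+1}$ and $Q_j$ tends to the projection that deletes the new coordinate. By (26),

$$\xi_{j+1}\to\xi_j-\lambda_{j+1}^{-1}Q_{j-1}A\xi_j, \tag{28}$$

where $\xi_j$ and $Q_{j-1}$ on the right belong to the $j$-dimensional problem.

In the plane, $Q_1$ projects onto $p_0$, so $Q_1A\xi_2=a\xi_2$ with $a=\langle Ap_0,p_0\rangle/|p_0|^2\ge\lambda_2$. Let $w_N,w_{N-1},\dots,w_3$ tend to zero in this order. From (28) and the limits of the projections,

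$$\xi_N\to\Big(1-\frac a{\lambda_3}\Big)\prod_{j=4}^N\Big(I-\frac A{\lambda_j}\Big)\xi_2,\qquad\frac{|x_1|}{|x|}\to\theta,\qquad x_2\to0 .$$

If $\lambda_3,\dots,\lambda_N$ are replaced by $1$ in the first limit, its component along the first axis has norm at least $(\kappa-1)^{N-2}|x|/170$. So (27) holds for distinct $\lambda_3,\dots,\lambda_N$ slightly greater than $1$ and suitable non-zero $w_3,\dots,w_N$. The inequalities are strict, and they survive a small decrease of $\lambda_1$. ∎

Fix this matrix $A$, and let $\Omega$ be the set of regular points satisfying (27). It is open and non-empty, and is invariant under scaling and under changes of sign of the coordinates. Disturbance II will be used to bring the trajectory back to $\Omega$.

**Lemma 5**

*Let $x$ be regular, and let $L(x)=\{y:\langle y,p_{N-1}\rangle=0\}$, where $p_{N-1}$ belongs to the undisturbed cycle from $x$. Under disturbance II, the derivative of $r\mapsto x_N$ at $r=0$ is a bijection onto $L(x)$. Moreover, $L(x)$ contains a regular point $y$ for which $L(y)$ meets $\Omega$.*

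*Proof.* By (26), the derivative in the direction $r$ is $\alpha_{N-1}Q_{N-1}\dot p$, where

$$\dot p=-r+\dot\beta p_{N-2},\qquad\dot\beta=\frac{(r,\,2g_{N-1}-g_{N-2})}{\|g_{N-2}\|^2}.$$

If it vanishes, then $\dot p=\gamma p_{N-1}$ for some $\gamma$. As $(r,p_{N-2})=(g_{N-1},p_{N-2})=0$, this means that $r=\gamma g_{N-1}$ and $\dot\beta=\gamma\beta_{N-1}$. But the formula for $\dot\beta$ then gives $\dot\beta=2\gamma\beta_{N-1}$. Since $\beta_{N-1}>0$, we get $r=0$. Both spaces have dimension $N-1$, so the first assertion follows.

By Fact 2, $L(x)$ consists of the vectors $\psi(A)x$ with $\deg\psi\le N-1$ and $\psi(0)=0$. Lagrange interpolation gives

$$L(x)=\Big\{y:\sum_j\ell_j\frac{y^{(j)}}{x^{(j)}}=0\Big\},\qquad\ell_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}. \tag{29}$$

For $\sigma>0$, put $(\sigma_1,\dots,\sigma_N)=(\sigma,-\sigma-N+2,1,\dots,1)$ and $y^{(j)}=\sigma_jx^{(j)}/\ell_j$. This is a regular point of $L(x)$. Choose $\bar x\in\Omega$ and put $d_j=\ell_j^2|\bar x^{(j)}/x^{(j)}|>0$. By (29), $L(y)$ contains a point differing from $\bar x$ only in the signs of its coordinates, provided that

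$$\frac{d_1}{\sigma}=\frac{d_2}{\sigma+N-2}+d_3+\dots+d_N .$$

Since $N\ge3$, the left side is the larger for small $\sigma$ and the smaller for large $\sigma$. Hence a solution exists. ∎

**Theorem 3**

*For any $N\ge3$, $m>0$, $M\ge2m$ and $R>0$, there are a function $f$ on $E^N$ satisfying (1) and (2) and a point $x_0$ such that, in the method (3), (4) with renewal every $N$ steps,*

$$\Delta_{(k+1)N}\ge c\,(\kappa-1)^{N-2}R\,\Delta_{kN}^2>0,\qquad k=2,5,8,\dots \tag{30}$$

*Proof.* Multiplying $f$ by a positive number changes neither the iterates nor $R\Delta$, so we take $m=1$. We construct a sequence of disturbed cycles, and realize each disturbance by adding a term to $\frac12(Ax,x)$.

Fix a smooth function $\chi$, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. The function

$$h(z)=(r,z-y)\,\chi(|z-y|^2/\rho^2)$$

is supported in the ball $|z-y|<\rho$, and $h'(y)=r$. In the norm $|\cdot|$ its third derivative is bounded by $C_0|A^{-1}r|/\rho^2$, with an absolute constant $C_0$. We call a disturbed cycle *admissible* if $|x_N|\le|x_0|/2$ and each disturbance is given by such a term, subject to two conditions:

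- $C_0|A^{-1}r|\le R\rho^2$;
- the balls are disjoint, lie in the shell $|x_N|<|z|<|x_0|$, and contain no point of the cycle except their centres.

A sufficiently small disturbance II is admissible: we first fix a small $\rho$ and then choose $r$.

Starting from any regular point, we construct three admissible cycles.

*First cycle.* Take $y$ from Lemma 5. Disturbance II can be chosen so that the cycle ends at $\eta y+o(\eta)$, with $\eta\to0$. By (29), the hyperplane $L$ depends continuously on the direction of a regular point. For small $\eta$, therefore, the end point is regular and its hyperplane contains some $y'\in\Omega$. Fix such an $\eta$.

*Second cycle.* Using disturbance II again, end at a point $x=\eta'y'+o(\eta')$. It belongs to $\Omega$ when $\eta'$ is small.

*Third cycle.* Starting from this $x$, apply disturbance I with $\rho=|x_1|/2$ and $t=R|x_1|/(4C_0)$. As $\eta'\to0$, we have $t\to0$ and the direction of $x$ tends to that of $y'$. By smoothness and homogeneity, $x_N=t\xi(x)+O(t^2|x|)$. For small $\eta'$, (27) shows that the cycle is admissible and that

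$$|x_N|>\frac{t}{200}(\kappa-1)^{N-2}|x|\ge\frac{(\kappa-1)^{N-2}R}{6400\,C_0}|x|^2. \tag{31}$$

The end point must also be made regular. For small $\eta'$, the map $r\mapsto x_N$ given by an additional disturbance II still has an injective derivative, by Lemma 5 and continuity. It takes values in the ellipsoid $\{z:\langle z,x_{N-1}-z\rangle=0\}$, which has dimension $N-1$. It therefore maps small neighbourhoods of $0$ onto open pieces of this ellipsoid. No such piece is contained in the union of the coordinate hyperplanes. So an arbitrarily small $r$ makes $x_N$ regular, while preserving admissibility and (31).

Repeat these three cycles indefinitely, and let $f$ be $\frac12(Az,z)$ plus the sum of all the terms $h$. Their supports are disjoint and shrink to the origin. Each term vanishes near the origin and has third derivative bounded by $R$, so its second derivative at $z$ is bounded by $R|z|$. Hence the series converges uniformly together with its first two derivatives, and $f(0)=0$, $f'(0)=0$, $f''(0)=A$. Every partial sum has third derivative bounded by $R$, so $f$ satisfies (2). If $x_0$ is the initial point of the whole sequence, then

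$$(1-R|x_0|)A\le f''(z)\le(1+R|x_0|)A .$$

This gives (1) when $x_0$ is chosen small enough, because all $\lambda_j$ lie in $(1,\kappa)$.

The gradients of $f$ at the constructed points are the prescribed vectors $g_k$. We have $(g_k,p_k)<0$ and $(g_{k+1},p_k)=0$, and $f$ is strictly convex. These points are therefore exactly the iterates of (3), (4). At the instants of renewal $\Delta(z)=|z|$, so (31) gives (30). ∎

By Theorems 2 and 3, the supremum of

$$\limsup_{k\to\infty}\frac{\Delta_{(k+1)N}}{R\,\Delta_{kN}^2}$$

over all non-terminating runs under (1) and (2) lies between $c(\kappa-1)^{N-2}$ and $CN^9(\kappa-1)^{N-2}$, for $N\ge3$. Thus the exponent of $\kappa$ is exact for each such $N$, and the base of the exponential is exact for each $\kappa\ge2$. For one step of Newton's method the corresponding quantity is at most $1/2$. We do not claim that the power $N^9$ is the best possible.

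## 5. Longer Cycles

The exponential factor in (25) comes from the size of the polynomial $P$ between its roots. A longer cycle permits a polynomial that is bounded by $1$ on the whole interval.

**Theorem 4**

*Let (1) and (2) hold in a Hilbert space, and let the spectrum of $A_*$ consist of finitely many points $\mu_1,\dots,\mu_d$. Suppose that the method (3), (4) is renewed every $s\ge2$ steps, where*

$$s\ge\sum_{i=1}^dn_i,\qquad n_i=\left\lceil\frac\pi4\sqrt{M/\mu_i}\,\right\rceil .$$

*Then, for all $x_0$ and all $k\ge0$,*

$$\Delta_{(k+1)s}\le C(\kappa s^4+s^9)R\,\Delta_{ks}^2 .$$

*In particular, in $E^N$ the choice $s=N\lceil\sqrt\kappa\,\rceil$ gives the constant $CN^9\kappa^{9/2}R$, whatever the eigenvalues.*

*Proof.* As in Theorem 2, we may take $k=0$, $R\Delta_0\le1/8$ and $\delta=6R\Delta_0$. Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and put

$$M_i=\frac{\mu_i}{\sin^2(\pi/(4n_i))}\ge M,\qquad P(t)=\prod_{i=1}^d\mathcal T_{n_i}(1-2t/M_i).$$

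Then $\deg P\le s$, $P(0)=1$ and $\|P\|_M=1$. The $i$-th factor vanishes at $\mu_i$, because $1-2\mu_i/M_i=\cos(\pi/(2n_i))$. Hence $P(A_*)=0$, and (23) gives the estimate. The last assertion follows from $d\le N$ and $n_i\le\lceil\sqrt\kappa\,\rceil$. ∎

With these longer cycles, repeated squaring of the error is guaranteed as soon as $R\Delta$ is polynomially small in $N$ and $\kappa$, at the price of more steps per cycle. We have not determined the shortest cycle for which the constant is polynomial.
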